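# The Generic Recovery Threshold for Symbols and Targets in a Bistatic ISAC Block, to Within Six Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bistatic integrated sensing and communication (ISAC) receiver must decode a message and locate off-the-grid targets from the same echoes. We determine how long the block must be. A transmitter with $N_t\ge2$ antennas sends $T$ complex symbols, which reach $N_r$ antennas through $K$ targets with unknown gains, delays, Doppler shifts, and angles of departure and arrival. There are $R\le N_r-2$ jammers, and $K$ and $R$ are known. Put $n=N_r-R$ and
$$L_1=\max\Big\{\frac{T}{\min(N_t,K,n)},\ \frac{T+3K+R/2}{n}\Big\}.$$
We prove that, with a Gaussian codebook, any $L\ge L_1+6$ noiseless samples per antenna determine the message, the targets and the jammers, for almost every scene and jammer configuration. With $L<L_1$, no affine codebook does. We also construct a receiver that meets the same bound in polynomially many operations. It requires known jammer directions, departure angles away from endfire, and a superimposed beacon that dominates the data by a power of the scene's condition number. It tolerates arbitrary jamming waveforms and sufficiently small noise. In this setting, its high-SNR tradeoff between data rate and number of targets is optimal among all codes, again to within six samples.

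## I. Introduction

In bistatic ISAC, the receiver knows neither the channel nor the data-bearing waveform that illuminates it. Pilots and reference links remove this difficulty at a cost in bandwidth or hardware, and receivers that use the payload itself are under active study [1]–[3]. The basic question for such a receiver is how many symbols and how many targets one block can support together.

Valiulahi, Masouros and Petropulu [1] posed this problem for a MIMO link with four continuous parameters per target and with jammers. Their aim was recovery from a number of observations proportional to the degrees of freedom, at the computational cost of pilot-aided reception. They proposed lifted atomic norm minimization (LANM) and left a guarantee under jamming open. Lifting assigns a separate coefficient vector to each target, so it creates $KT$ unknowns. The guarantees for lifted blind super-resolution in [4]–[6] accordingly ask for at least order $KT$ samples. However, all echoes of one transmitter carry the same message, and the link has only $2T+6K$ real unknowns.

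Additive sample bounds are known for blind deconvolution with generic subspaces or discrete sparsity [7], [8]. For sparse signals, the algorithm of [9] attains such a bound up to logarithms under flatness and peakedness conditions. Off the grid, Heckel [10] recovers order $\min(L,N_tN_r)/\log^3L$ separated targets with random signs, using a colocated MIMO radar and a known waveform. On the communication side, extra receive antennas are known to reduce the cost of channel uncertainty [11]. Xiong et al. [12] recently found the exact degrees of freedom of a narrowband $K$-path channel with $N_r>K$ and $N_t\ge\max(K,2)$. To our knowledge, the joint limit for symbols and off-the-grid targets has not been determined when the targets outnumber the antennas.

We determine this limit to within six samples per antenna.

- For generic scenes and jammers, the parameter count and the rank of the channel are the only obstructions (Theorem 1). A symbol costs one complex sample, a target costs three, and a jammer costs one antenna and half a sample.
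- With a superimposed beacon, known jammer directions and departure angles away from endfire, a linear-algebraic receiver reaches this limit (Theorem 2).
- In the latter setting, no code, with or without pilots, improves on that receiver at high SNR by more than six samples (Theorem 3).

These are results on exact recovery and on small noise. Their stability constants depend on the scene, and we do not bound them in terms of the dimensions alone.

Several of our tools have precedents. Our rank computation adapts Draisma's tropical method [13] to undamped exponentials. The passage from tangent spaces to uniqueness follows the contact-locus idea of [14], [15]. The receiver starts from forward–backward ESPRIT [16], [17], and the beacon combines superimposed training [18] with the classical monopulse ratio. The new steps are a beacon that encodes delay and departure angle in exactly two real linear coefficients, and a proof that the resulting target directions are independent of the data directions up to the dimension count.

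Throughout, $i=\sqrt{-1}$, $\omega=e^{i2\pi/L}$ and $\mathbb T=\mathbb R/\mathbb Z$. The pseudoinverse is $(\cdot)^\dagger$. Dimensions are real unless stated otherwise. "Almost every" (a.e.) refers to Lebesgue measure.

## II. System Model and Problem Formulation

The transmitter sends $\mathbf X\in\mathbb C^{L\times N_t}$, one column per antenna. Time is indexed by $p=0,\dots,L-1$. Let
$$\mathbf a_m(\phi)=(e^{i2\pi r\phi})_{r=0}^{m-1},\qquad \mathbf M_\nu=\operatorname{diag}(e^{i2\pi\nu p}).$$
The fractional delay $\mathbf S_\tau$ multiplies the vector $(\omega^{lp})_p$ by $e^{-i2\pi l\tau}$, for $-\lfloor (L-1)/2\rfloor\le l\le\lfloor L/2\rfloor$.

A target with delay, Doppler shift, departure angle and arrival angle $\mathbf t=(\tau,\nu,\theta,\phi)\in\mathbb T^4$ produces, on $m$ antennas, the response
$$\mathbf F_m(\mathbf t)=\mathbf M_\nu\mathbf S_\tau\mathbf X\,\mathbf a_{N_t}(\theta)\,\mathbf a_m(\phi)^{\mathsf T}.$$
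We abbreviate $z=e^{i2\pi\nu}$, $u=e^{i2\pi\phi}$ and $v=e^{i2\pi\theta}$. The noiseless observation is
$$\mathbf Y=\sum_{k=1}^K\alpha_k\mathbf F_{N_r}(\mathbf t_k)+\sum_{j=1}^R\mathbf w_j\,\mathbf a_{N_r}(\psi_j)^{\mathsf T}.\tag{1}$$
The list $(\alpha_k,\mathbf t_k)_k$, with $\alpha_k\in\mathbb C$, is the *scene*. Jammer $j$ has direction $\psi_j\in\mathbb T$ and waveform $\mathbf w_j\in\mathbb C^L$. The first sum in (1) is linear in $\mathbf X$, and we denote it by $\mathcal H\mathbf X$.

The message $\mathbf h\in\mathbb C^T$ is encoded by a codebook known at both ends:
$$\mathbf X=\mathbf D_0+\sum_{j=1}^Th_j\mathbf D_j.\tag{2}$$
This is a subspace model with $T+1$ coefficients. One of them is set to $1$ to remove the scale ambiguity between the waveform and the gains.

The delay, Doppler and jammer models are those of [1]. The transmit model differs. In [1, eq. (1)], each target has its own waveform, shared by all transmit antennas, so $\theta_k$ enters only through a scalar that merges with $\alpha_k$. Here, as in [10], each antenna has its own waveform and all targets reflect the same transmission.

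An *explanation* of $\mathbf Y$ is a message, a scene of $K$ targets and a list of $R$ jammers satisfying (1) and (2). Zero gains and zero waveforms are allowed, so explanations with fewer targets or jammers are included. Uniqueness and estimation errors are understood up to the ordering of targets and of jammers.

We often null directions. For a set $\Psi$ of fewer than $m$ distinct directions, write $q(u)=\prod_{\psi\in\Psi}(u-e^{i2\pi\psi})=\sum_lq_lu^l$, and put $(\mathcal N_\Psi\mathbf Y)_{p,r}=\sum_lq_lY_{p,r+l}$ for $0\le r<m-|\Psi|$. Then
$$\mathcal N_\Psi\big(\mathbf x\,\mathbf a_m(\phi)^{\mathsf T}\big)=q(u)\,\mathbf x\,\mathbf a_{m-|\Psi|}(\phi)^{\mathsf T}.\tag{3}$$
This map is onto. Its kernel $\mathcal J_\Psi$ consists of all sums $\sum_{\psi\in\Psi}\mathbf w_\psi\mathbf a_m(\psi)^{\mathsf T}$. Nulling the jammers therefore gives a jammer-free model with $N_r-R$ antennas and gains $\alpha_kq(u_k)$.

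## III. Conditions of Solvability

**Assumption 1.** The numbers $K\ge1$, $T\ge0$ and $R\ge0$ are known, $N_t\ge2$, and $n:=N_r-R\ge2$.

The antenna conditions are needed, since $\theta_k$ is unobservable when $N_t=1$ and $\phi_k$ is unobservable when $n\le1$. Define
$$\kappa=\min(N_t,K,n),\qquad L_0=\max\Big\{\frac T\kappa,\frac{T+3K}n\Big\},\qquad L_1=\max\Big\{\frac T\kappa,\frac{T+3K+R/2}n\Big\}.$$
The term $R/2$ accounts for unknown jammer directions.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Let $L\ge L_1+6$ and fix any message. For a.e. codebook, scene and list of jammers, $\mathbf Y$ has exactly one explanation. Moreover, there are $\eta_0,C>0$, depending on the instance, such that all parameters whose observation lies within $\eta\le\eta_0$ of $\mathbf Y$ lie within $C\eta$ of the true ones.*

*(ii) Let $L<L_1$. For every codebook and a.e. message, scene and list of jammers, $\mathbf Y$ has a continuum of explanations.*

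The proof is in Appendix A. Part (i) holds with probability one for independent Gaussian $\mathbf D_j$ and any independent scene and jammers with a joint density. The message may come from a QAM constellation, although the proof does not use the alphabet.

When $K\ge N_t$ and $n>N_t$, the link can carry $N_t(L-6)$ symbols, which is nearly full spatial multiplexing, while resolving about $(n-N_t)L/3$ targets. For example, take $N_t=4$, $N_r=16$, $R=2$ and $L=256$. Then $1000$ symbols and $833$ targets are recoverable from the $4096$ samples, whereas $1000$ symbols and $862$ targets are not. A lifted formulation of the first problem has more than $800{,}000$ unknowns.

Genericity cannot be replaced by a minimum separation. Take $K$ targets with equal gains, delays and angles, and with $\nu_k=k/K$. The matrix $\sum_k\mathbf M_{k/K}$ has rank $\lceil L/K\rceil$. These well-separated targets therefore pass at most $\lceil L/K\rceil$ complex symbols, even to a receiver that knows them.

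## IV. A Receiver That Attains the Threshold

Theorem 1 does not supply an efficient decoder for the Gaussian codebook. We now design a codebook that has one.

**Assumption 2.** The jammer directions $\Psi$ are distinct and known to the receiver. The departure angles satisfy $|\theta_k|<\theta_0$ for a known $\theta_0<1/2$.

Put $\gamma=1+i$, $\mu=\tan\pi\theta_0$, $c_p=\cos(2\pi p/L)$ and $s_p=\sin(2\pi p/L)$. For $\varepsilon>0$, the *beacon* $\mathbf B_\varepsilon$ has first two columns
$$1+\varepsilon\gamma(\mu+i)c_p\qquad\text{and}\qquad1+\varepsilon\gamma(\mu-i)c_p,$$
and its other columns are zero. For matrices $\mathbf G_j\in\mathbb C^{L\times N_t}$, which may be drawn Gaussian, we transmit
$$\mathbf X=\mathbf B_\varepsilon+\varepsilon^2\sum_{j=1}^Th_j\mathbf G_j.\tag{4}$$
No samples are reserved for the beacon, but it takes most of the power.

Consider a target of gain $\alpha$ in the jammer-free model. Since $i(1-v)=(1+v)\tan\pi\theta$, its response to the beacon is
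$$\beta z^pu^r\big[1+\varepsilon\gamma(\zeta_1c_p+\zeta_2s_p)\big],\tag{5}$$
where
$$\beta=\alpha(1+v),\qquad\boldsymbol\zeta=(\mu+\tan\pi\theta)(\cos2\pi\tau,\ \sin2\pi\tau).\tag{6}$$
The length of $\boldsymbol\zeta\in\mathbb R^2\setminus\{0\}$ determines $\theta$, and its direction determines $\tau$. Two nonlinear parameters have thus become two real linear ones, without any added unknowns.

Apply (6) to the nulled gains $\alpha_kq(u_k)$. Collect all $(\beta_k,\nu_k,\phi_k)$ in $\boldsymbol\xi\in\mathbb R^{4K}$, and let $\boldsymbol\zeta\in\mathbb R^{2K}$ now collect all $\boldsymbol\zeta_k$. With additive noise $\mathbf Z$, the nulled observation is
$$\mathbf y=\mathbf f(\boldsymbol\xi)+\varepsilon\,\mathbf C(\boldsymbol\xi)\boldsymbol\zeta+\varepsilon^2\boldsymbol\Lambda(\boldsymbol\xi,\boldsymbol\zeta)\mathbf h+\mathcal N_\Psi\mathbf Z.\tag{7}$$
Here $f_{p,r}=\sum_k\beta_kz_k^pu_k^r$, the columns of $\mathbf C$ are $\gamma\beta_kz_k^pu_k^rc_p$ and $\gamma\beta_kz_k^pu_k^rs_p$, and $\boldsymbol\Lambda\mathbf h=\mathcal N_\Psi\mathcal H\sum_jh_j\mathbf G_j$. Let
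$$\mathbf J(\boldsymbol\xi,\boldsymbol\zeta)=[\,\mathbf f'(\boldsymbol\xi),\ \mathbf C(\boldsymbol\xi),\ \boldsymbol\Lambda(\boldsymbol\xi,\boldsymbol\zeta)\,],$$
regarded as a real $2nL\times(6K+2T)$ matrix. Write $\mathbf g(\mathbf x)$ for the noiseless part of (7) as a function of $\mathbf x=(\boldsymbol\xi,\varepsilon\boldsymbol\zeta,\varepsilon^2\mathbf h)$.

**Algorithm 1.**

1. *Doppler shifts, arrival angles and gains.* Let $P=\lfloor L/3\rfloor$ and $y^\sharp_{p,r}=\overline{y_{L-1-p,\,n-1-r}}$. Form the matrix
$$\big[\,y_{p+p',r+r'}\ \big|\ y^\sharp_{p+p',r+r'}\,\big].\tag{8}$$
Its rows are indexed by $0\le p\le L-P$, $0\le r\le\lfloor n/2\rfloor$, and the columns of each half by $0\le p'<P$, $0\le r'<\lceil n/2\rceil$. Let $\mathbf Q$ contain its $K$ leading left singular vectors. Obtain $\mathbf Q^\uparrow$ and $\mathbf Q^\downarrow$ by deleting the rows with $p=L-P$ and $p=0$, respectively. Estimate the $z_k$ by the eigenvalues of $(\mathbf Q^\uparrow)^\dagger\mathbf Q^\downarrow$. For each eigenvector $\mathbf e_k$, estimate $u_k$ by $(\mathbf Q\mathbf e_k)_{0,1}/(\mathbf Q\mathbf e_k)_{0,0}$. Normalize both estimates to modulus one and fit the $\beta_k$ by least squares. Call the result $\boldsymbol\xi^0$.

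2. *Delays and departure angles.* Compute the real least-squares solution
$$(\boldsymbol\delta,\boldsymbol\eta)=[\mathbf f'(\boldsymbol\xi^0),\mathbf C(\boldsymbol\xi^0)]^\dagger\big(\mathbf y-\mathbf f(\boldsymbol\xi^0)\big).$$
Put $\mathbf x^0=(\boldsymbol\xi^0+\boldsymbol\delta,\boldsymbol\eta,\mathbf 0)$ and $\hat{\mathbf J}=\mathbf J(\boldsymbol\xi^0+\boldsymbol\delta,\boldsymbol\eta/\varepsilon)$.

3. *Decoding and refinement.* Iterate $\mathbf x^{l+1}=\mathbf x^l+\hat{\mathbf J}^\dagger(\mathbf y-\mathbf g(\mathbf x^l))$. Read off the message and, through (6) and (3), the scene.

## V. Robustness to Noise and Jamming

When $\mathbf y=\mathbf f(\boldsymbol\xi)$, the matrix (8) factors as $\mathbf U\mathbf V^{\mathsf T}$. The $k$th column of $\mathbf U$ is $(z_k^pu_k^r)$. The $k$th column of $\mathbf V$ stacks $(\beta_kz_k^{p'}u_k^{r'})$ and $(\tilde\beta_kz_k^{p'}u_k^{r'})$, where $\tilde\beta_k=\bar\beta_kz_k^{1-L}u_k^{1-n}$.

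Define the *condition number* $\Gamma$ as the largest of the following quantities:

- $L$, $N_t$, $N_r$, $\mu$, $\|\mathbf h\|$, $\|\mathbf G_j\|_F$, $|\beta_k|$ and $\sum_l|q_l|$;
- the reciprocals of $|q(u_k)|$, $\|\boldsymbol\zeta_k\|$ and $|z_k-z_l|$ for $k\ne l$;
- the reciprocals of the smallest singular values of $\mathbf U^\uparrow$, $\mathbf V$ and $\mathbf J$.

It does not depend on $\varepsilon$, the noise or the jamming waveforms.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $L\ge L_0+6$. For a.e. $(\mathbf G_j)$ and a.e. scene, $\Gamma$ is finite for every message. There is an absolute constant $c_0$ with the following property. If $\varepsilon\le\Gamma^{-c_0}$ and $\|\mathbf Z\|_F\le\varepsilon^2$, then, for all jamming waveforms, Algorithm 1 with $I$ iterations returns the message and the scene with error at most*
$$\Gamma^{c_0}\big(2^{-I}+\varepsilon^{-2}\|\mathbf Z\|_F\big).$$

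The proof is in Appendix B.

We next compare this receiver with arbitrary schemes. Let the scene be random, with a bounded density and $|\alpha_k|\le1$. Let the jamming waveforms be standard complex Gaussian, and let $\mathbf Z$ have $\mathcal{CN}(0,\sigma^2)$ entries, all independently. The dimensions stay fixed as $\sigma\to0$.

Call the integer pair $(T,K)$ *achievable* if there are codes of $\sigma^{-2T+o(1)}$ matrices with $\|\mathbf X\|_F\le1$, and receivers that, with probability tending to one, both identify a uniformly chosen codeword and estimate the scene to within $\sigma^{1-o(1)}$. The codes may be nonlinear and may contain pilots.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $(T,K)$ is achievable, then $L\ge L_0$. If $L\ge L_0+6$, then $(T,K)$ is achieved by the rescaled codebook (4) with QAM symbols and by Algorithm 1 with $O(\log(1/\sigma))$ iterations.*

The proof is in Appendix C.

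## VI. Complexity Analysis

Let $N=nL$, so that $K,T\le N$. Nulling costs $O((R+1)N)$ operations. The singular value decomposition, the eigendecomposition and the pseudoinverses involve matrices with $O(N)$ rows and columns, and cost $O(N^3)$ in the usual operation count. Applying the nulled channel to one matrix costs $O(KL(N_t+n+\log L))$, and forming $\hat{\mathbf J}$ takes $T$ such applications.

The set-up cost is therefore $O(N^3+N^2L(N_t+\log L))$, and each iteration costs $O(N^2+NL(N_t+\log L))$. No semidefinite program or four-dimensional search is needed.

## VII. Conclusion

For generic scenes, a bistatic MIMO block supports $T$ symbols and $K$ targets essentially when $T\le\kappa L$ and $T+3K+R/2\le(N_r-R)L$. With a dominant beacon, known jammer directions and departure angles away from endfire, this region is reached by linear algebra. Two questions remain open here. One is the size of $\Gamma$ for random scenes, which governs the SNR at which our guarantees apply. The other is efficient decoding of the equal-power Gaussian codebook near the threshold.

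## Appendix A: Proof of Theorem 1

We represent angles by points of the unit circle, so that (1) is a real polynomial map. The following standard facts are used; see [19] for the semialgebraic ones.

- **(F1)** A real-analytic matrix function on a connected manifold has its maximal rank a.e. Consequently, if an analytic family of vectors spans a space, generic members added to a given subspace each raise its dimension by one until the space is filled.
- **(F2)** A semialgebraic subset of a $d$-manifold is null exactly when its dimension is less than $d$. Semialgebraic images and closures do not increase dimension. For a nonempty semialgebraic set $A$, $\dim(\bar A\setminus A)<\dim A$. Outside a subset of smaller dimension, $A$ is locally a $C^1$ manifold of dimension $\dim A$.
- **(F3)** Suppose a polynomial map on one of our connected $d$-dimensional parameter spaces has generic rank $\rho$. Then preimages of semialgebraic sets of dimension less than $\rho$ are null, by the constant rank theorem. The values whose fibers have dimension greater than $d-\rho$ form such a set. Hence the whole fiber through a.e. point has dimension at most $d-\rho$.

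**Lemma 1.** *Let $\mathcal F\subset\mathbb C^M$ be semialgebraic with $\dim\mathcal F\le2M-2T-1$. For a.e. $\mathbf G_1,\dots,\mathbf G_T\in\mathbb C^M$, the inclusion $\sum_jb_j\mathbf G_j\in\mathcal F$ implies $\mathbf b=\mathbf 0$.*

*Proof.* Suppose $b_1\neq0$, and fix $\mathbf G_2,\dots,\mathbf G_T$. Then $\mathbf G_1=(\mathbf x-\sum_{j>1}b_j\mathbf G_j)/b_1$ for some $\mathbf x\in\mathcal F$ and $\mathbf b\in\mathbb C^T$. This confines $\mathbf G_1$ to a set of dimension at most $2M-1$. Apply Fubini's theorem, and repeat for each index. ∎

### A. Rank conditions

Motivated by (5), define the real subspace
$$W_m(\beta,\nu,\phi)=\operatorname{span}_{\mathbb R}\big\{\beta z^pu^rf(p,r):\ f\in\{1,\ i,\ ip,\ ir,\ \gamma c_p,\ \gamma s_p\}\big\}\subset\mathbb C^{L\times m}.\tag{9}$$
A superscript $\mathbb C$ denotes the complex span. The next two lemmas are proved in Appendices D and E.

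**Lemma 2.** *Let $m\ge2$, $L\ge7$ and $3Q\le m(L-3)$. For a.e. parameters, the sum of $Q$ spaces (9) has dimension $6Q$. If $3(Q+1)\le m(L-3)$ and any one of the spaces is replaced by its complex span, the sum has dimension $6Q+4$.*

**Lemma 3.** *Let $L\ge L_0+6$. In the jammer-free model with $n$ antennas, and with $\beta_k=\alpha_k(1+v_k)$, a.e. scene satisfies*
$$\dim\Big(\operatorname{range}\mathcal H+\sum_kW_n(\beta_k,\nu_k,\phi_k)\Big)\ge2T+6K+1.$$

Let $\Pi$ denote the scene together with the jammers. It has $d=6K+R(2L+1)$ real coordinates. Write (1) as $\mathbf Y=\Phi(\mathbf X,\Pi)$, and let $\mathcal W$ be the range of $\partial\Phi/\partial\Pi$. Target $k$ contributes to $\mathcal W$ the subspace
$$\mathcal T_k=\mathbb C\,\mathbf F(\mathbf t_k)+\alpha_k\sum_{l=1}^4\mathbb R\,\partial_l\mathbf F(\mathbf t_k),\qquad \mathbf F=\mathbf F_{N_r}.$$

**Proposition 1.** *Let $L\ge L_1+6$. For a.e. $(\mathbf X,\Pi)$,*
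$$\dim(\mathcal W+\mathcal T_k^{\mathbb C})=d+4\quad\text{for every }k,\tag{10}$$
$$\dim(\mathcal W+\operatorname{range}\mathcal H)\ge d+2T+1.\tag{11}$$

*Proof.* First let $R=0$. Take $\mathbf X=\mathbf B_\varepsilon$ with $\theta_0=1/4$, and a generic scene with $|\theta_k|<\theta_0$. By (6), $(\beta,\nu,\phi,\boldsymbol\zeta)$ are local coordinates for a target. Differentiate (5) in these coordinates and divide the two $\boldsymbol\zeta$-derivatives by $\varepsilon$. As $\varepsilon\to0$, the six vectors converge to a spanning set of $W_n(\beta_k,\nu_k,\phi_k)$.

We have $L\ge7$ and $3(K+1)\le n(L-3)$, so Lemmas 2 and 3 apply. Rank is lower semicontinuous, and $d+4$ is the largest possible value in (10). Hence (10) and (11) hold for small $\varepsilon$, and then a.e. by (F1).

For general $R$, the space $\mathcal W$ contains $\mathcal J_\Psi=\ker\mathcal N_\Psi$, of dimension $2RL$. By (3), $\mathcal N_\Psi$ maps $\mathcal T_k$, $\mathcal T_k^{\mathbb C}$ and $\operatorname{range}\mathcal H$ onto the corresponding spaces for $n$ antennas and gains $\alpha_kq(u_k)$. It maps $\partial\Phi/\partial\psi_j$ to $\tilde{\mathbf w}_j\mathbf a_n(\psi_j)^{\mathsf T}$, where $\tilde{\mathbf w}_j$ is $\mathbf w_j$ times a nonzero factor depending on $\Psi$.

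Off a null set, we may use $\alpha_kq(u_k)$ and $\tilde{\mathbf w}_j$ as coordinates in place of $\alpha_k$ and $\mathbf w_j$. The last $R$ vectors are then independent generic members of a family that spans $\mathbb C^{L\times n}$ over $\mathbb R$. By (F1), each adds one dimension until that space is filled. There is enough room, because $2nL\ge2T+6K+R+4$. ∎

### B. Uniqueness

By (11), $\Phi$ has generic rank at least $d+2T+1$. By (F3), for a.e. $(\mathbf X,\Pi)$ the set
$$\mathcal F=\{\mathbf X'-\mathbf X:\ \Phi(\mathbf X',\Pi')=\Phi(\mathbf X,\Pi)\text{ for some }\Pi'\}$$
has dimension at most $2N_tL-2T-1$.

For fixed $\mathbf h$, the map $(\mathbf D_0,\dots,\mathbf D_T)\mapsto(\mathbf X,\mathbf D_1,\dots,\mathbf D_T)$ is a linear bijection. In the new coordinates, $\mathcal F$ does not depend on $\mathbf D_1,\dots,\mathbf D_T$. Every explanation satisfies $\sum_j(h_j'-h_j)\mathbf D_j\in\mathcal F$. Lemma 1 therefore gives $\mathbf h'=\mathbf h$, and so $\mathbf X'=\mathbf X$. The following lemma, proved in Appendix F, completes the proof of uniqueness.

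**Lemma 4.** *Let $L\ge L_1+6$. For a.e. $(\mathbf X,\Pi)$, every $\Pi'$ with $\Phi(\mathbf X,\Pi')=\Phi(\mathbf X,\Pi)$ is a reordering of $\Pi$.*

### C. Stability

Fix a codebook for which uniqueness holds for a.e. $(\mathbf h,\Pi)$. The map $(\mathbf h,\Pi)\mapsto\mathbf Y$ has generic rank $d+2T$, since otherwise the constant rank theorem would contradict uniqueness.

Identify the Euclidean factor of its domain semialgebraically with an open ball. Every limit of observations along a sequence of parameters tending to infinity then lies in the projection of $\bar A\setminus A$, where $A$ is the graph of the map. By (F2), these limits form a set of dimension less than $d+2T$. By (F3), for a.e. true parameter, $\mathbf Y$ avoids this set and the differential is injective.

Parameters whose observations tend to $\mathbf Y$ therefore stay bounded and accumulate only at reorderings of the true parameter. Injectivity of the differential at these points gives the Lipschitz bound. The property depends on the codebook and the message only through $(\mathbf X,\mathbf D_1,\dots,\mathbf D_T)$. It thus holds a.e. for each fixed message, which proves (i).

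### D. Converse

Let $L<L_1$. If $T+3K+R/2>nL$, the $d+2T$ real unknowns outnumber the $2N_rL$ real observations. By the constant rank theorem, a.e. parameter lies on a curve of explanations. Otherwise $T>\min(N_t,K)L$, which is an upper bound on the complex rank of $\mathcal H$. The map $\mathbf h\mapsto\mathcal H\sum_jh_j\mathbf D_j$ then has a nonzero kernel. This proves (ii). ∎

## Appendix B: Proof of Theorem 2

*Finiteness of $\Gamma$.* Only the three singular values need attention. The matrices $\mathbf U^\uparrow$ and $\mathbf V$ each have at least $nP\ge n(L-2)/3\ge K$ rows. Their rows are linearly independent functions of $(\beta,\nu,\phi)$, evaluated at $K$ points. By (F1), both have full column rank a.e.

Work in the nulled model. By Lemma 2, the first $6K$ columns of $\mathbf J$ form a basis of $W=\sum_kW_n(\beta_k,\nu_k,\phi_k)$. By Lemma 3, the real subspace $\mathcal H^{-1}(W)$ has codimension at least $2T+1$. By Lemma 1, for a.e. $(\mathbf G_j)$ we have $\boldsymbol\Lambda\mathbf h\in W$ only when $\mathbf h=\mathbf 0$. Thus $\mathbf J$ has full column rank.

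In the rest of the proof, $O(\cdot)$ hides a factor $\Gamma^c$ with $c$ absolute. There are finitely many such exponents, and $c_0$ is chosen large compared with all of them. In a neighborhood of the true parameters whose radius is a fixed negative power of $\Gamma$, the functions $\mathbf f$, $\mathbf C$, $\boldsymbol\Lambda$ and their first two derivatives are $O(1)$. This uses $\|\boldsymbol\zeta_k\|\ge1/\Gamma$ and the identities
$$\tan\pi\theta_k=\|\boldsymbol\zeta_k\|-\mu,\qquad(1+v_k)^{-1}=(1-i\tan\pi\theta_k)/2.$$

*Step 1.* Suppose first that $\mathbf y=\mathbf f(\boldsymbol\xi)$. The matrix (8) then has rank $K$, and its $K$th singular value is at least $\Gamma^{-2}$. We have $\mathbf Q=\mathbf U\mathbf A$ with $\|\mathbf A\|,\|\mathbf A^{-1}\|=O(1)$, and
$$(\mathbf Q^\uparrow)^\dagger\mathbf Q^\downarrow=\mathbf A^{-1}\operatorname{diag}(z_k)\mathbf A.$$
Hence $\mathbf Q\mathbf e_k$ is proportional to the $k$th column of $\mathbf U$, and Step 1 is exact.

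The actual $\mathbf y$ differs from $\mathbf f(\boldsymbol\xi)$ by $O(\varepsilon)$. By Wedin's theorem [20], $\mathbf Q$ changes by $O(\varepsilon)$ up to a unitary factor, which does not affect the output. The displayed matrix then changes by $O(\varepsilon)$. Its eigenvalues are $1/\Gamma$-separated and its eigenbasis has condition number $O(1)$, so its eigenvalues and eigendirections also change by $O(\varepsilon)$. The Vandermonde matrix used to fit the $\beta_k$ contains $\mathbf U^\uparrow$ as a row submatrix. Therefore $\boldsymbol\xi^0=\boldsymbol\xi+O(\varepsilon)$ after reordering.

*Step 2.* Taylor expansion of (7) gives
$$\mathbf y-\mathbf f(\boldsymbol\xi^0)=\mathbf f'(\boldsymbol\xi^0)(\boldsymbol\xi-\boldsymbol\xi^0)+\mathbf C(\boldsymbol\xi^0)\,\varepsilon\boldsymbol\zeta+O(\varepsilon^2).$$
The system matrix has smallest singular value at least $1/(2\Gamma)$. Hence $\mathbf x^0=\mathbf x+O(\varepsilon^2)$ and $\hat{\mathbf J}=\mathbf J+O(\varepsilon)$, where $\mathbf x$ is the true scaled parameter.

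*Step 3.* We have
$$\mathbf g(\mathbf x_1,\mathbf x_2,\mathbf x_3)=\mathbf f(\mathbf x_1)+\mathbf C(\mathbf x_1)\mathbf x_2+\boldsymbol\Lambda(\mathbf x_1,\mathbf x_2/\varepsilon)\mathbf x_3.$$
On a ball of radius $O(\varepsilon^2)$ around $\mathbf x$, we have $\mathbf x_2/\varepsilon=\boldsymbol\zeta+O(\varepsilon)$ and $\mathbf x_3=O(\varepsilon^2)$. So $\mathbf g'=\mathbf J+O(\varepsilon)$ and $\|\mathbf I-\hat{\mathbf J}^\dagger\mathbf g'\|\le1/2$ on this ball. Integrating along a segment gives
$$\|\mathbf x^{l+1}-\mathbf x\|\le\tfrac12\|\mathbf x^l-\mathbf x\|+2\Gamma^2\|\mathbf Z\|_F.$$
Choose the radius to be at least $\|\mathbf x^0-\mathbf x\|$ and at least $4\Gamma^2\varepsilon^2$. The iterates then stay in the ball, and $\|\mathbf x^I-\mathbf x\|=O(2^{-I}\varepsilon^2+\|\mathbf Z\|_F)$. Undoing the scaling costs a factor of at most $\varepsilon^{-2}$. Inverting (6) and (3) costs a factor $O(1)$. The jamming waveforms do not appear in (7), so the bound holds for all of them. ∎

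## Appendix C: Proof of Theorem 3

*Achievability.* By Fubini's theorem, we can fix $(\mathbf G_j)$ so that $\Gamma<\infty$ almost surely, uniformly over $\mathbf h$ in a unit cube. Put $\varepsilon=1/\log(1/\sigma)$, and use the grid of spacing $\sigma\varepsilon^{-4}$ in that cube. It has $\sigma^{-2T+o(1)}$ points. A constant rescaling meets the power constraint.

With probability tending to one, $\varepsilon\le\Gamma^{-c_0}$ and the rescaled noise has norm at most $\sigma/\varepsilon\le\varepsilon^2$. After $\lceil\log_2(1/\sigma)\rceil$ iterations, Theorem 2 bounds the error by $2\Gamma^{c_0}\sigma\varepsilon^{-3}$. With probability tending to one, this is less than half the spacing. Rounding then decodes the message, and the scene error is $\sigma^{1-o(1)}$.

*Converse.* Partition the scene space into cubes whose side is the estimation accuracy. Let $\Omega$ be the pair consisting of the codeword and the cube that contains the scene. Each value of $\Omega$ has probability at most $\sigma^{2T+6K-o(1)}$. A successful receiver narrows $\Omega$ to a bounded number of candidates, so it can guess $\Omega$ with probability bounded below.

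Let $\varphi$ be the Gaussian density of jamming plus noise. The echo $\mathcal H\mathbf X$ lies in a bounded set $\mathcal B$, so any guess succeeds with probability at most
$$\max_a\Pr(\Omega=a)\int\sup_{\mathbf b\in\mathcal B}\varphi(\mathbf y-\mathbf b)\,d\mathbf y.$$
The covariance has $2RL$ real eigenvalues of order one and $2nL$ of order $\sigma^2$. After whitening, the integral is seen to be $O(\sigma^{-2nL})$. Hence $T+3K\le nL$.

Now reveal the scene and let $\Omega$ be the codeword alone. Then $\mathcal B$ lies in a subspace of dimension at most $2\min(N_t,K)L$, and has radius $O(1/\sigma)$ after whitening. The same bound gives $T\le\min(N_t,K)L$. Together, the two inequalities give $L\ge L_0$. ∎

## Appendix D: Proof of Lemma 2

For a function $f$ on the grid $\{0,\dots,L-1\}\times\{0,\dots,m-1\}$, put $f^\sharp(p,r)=\overline{f(L-1-p,m-1-r)}$. Call disjoint subsets $G_1,\dots,G_Q$ of the grid *separable* if there are real affine functions $\ell_k$ such that $\ell_k>\ell_j$ on $G_k$ for all $j\ne k$.

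**Lemma 5.** *Let $m\ge1$ and let $G_1,\dots,G_Q$ be separable. For each $k$, let $\mathcal L_k$ be a list of functions such that the pairs $(f|_{G_k},f^\sharp|_{G_k})$, $f\in\mathcal L_k$, are linearly independent over $\mathbb C$. Then, for a.e. $(\beta_k,\nu_k,\phi_k)_k$, the arrays $\beta_kz_k^pu_k^rf(p,r)$, for all $k$ and $f\in\mathcal L_k$, are linearly independent over $\mathbb R$.*

*Proof.* Stack each array on its image under $\sharp$. This image is $\tilde\beta_kz_k^pu_k^rf^\sharp(p,r)$, with $\tilde\beta_k=\bar\beta_kz_k^{1-L}u_k^{1-m}$. It suffices to show that the stacked columns are independent over $\mathbb C$.

Their minors are polynomials in $(\beta_k,\tilde\beta_k,z_k,u_k)_k$. A polynomial that vanishes for all $\beta_k\in\mathbb C$ and $|z_k|=|u_k|=1$, with $\tilde\beta_k$ as above, is identically zero. We may therefore treat the four variables as independent. Choose them so that
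$$\beta_kz_k^pu_k^r=\tilde\beta_kz_k^pu_k^r=\lambda^{\ell_k(p,r)}.$$
Keep the rows indexed by the sets $G_j$, and divide the two rows at $(p,r)\in G_j$ by $\lambda^{\ell_j(p,r)}$. As $\lambda\to\infty$, the matrix converges to a block diagonal matrix whose blocks have full column rank. Some maximal minor is therefore a nonzero polynomial, and (F1) applies. ∎

*The cells.* Split the values of $r$ into consecutive strips of height two or three. Within a strip, number $r$ from zero and put $\ell=2p-3r$.

- In a strip of height three, take the $L-3$ cells $\{(j,0),(j+2,1),(j+3,2)\}$, $0\le j\le L-4$. On the $j$th cell, $\ell\in\{2j,2j+1\}$.
- In a strip of height two, $\ell$ takes each value $-1,0,\dots,2L-4$ exactly once. Group these points in consecutive threes. This gives $\lfloor(2L-2)/3\rfloor$ cells, of the forms $\{(j,0),(j+1,1),(j+2,1)\}$ and $\{(j,0),(j+1,0),(j+2,1)\}$.

There are at least $m(L-3)/3$ cells. Each consists of three noncollinear points with distinct values of $p$.

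The cells are separable, and remain so if two consecutive cells of a strip are merged. To see this, take a convex piecewise affine function of $r$ with a different piece on each strip. For each strip, take a convex piecewise affine function of $\ell$ with a different piece on each cell. Place all breakpoints strictly between strips or cells. Assign to each cell its own piece plus a large common multiple of the piece of its strip.

*One cell accommodates the list in (9).* Suppose that a combination of the six pairs, with complex coefficients $b_1,\dots,b_6$, vanishes on a cell. Put $g(p)=b_5c_p+b_6s_p$. On the cell,
$$b_1+ib_2+ib_3p+ib_4r+\gamma g(p)=0,$$
$$b_1-ib_2+ib_3(p-L+1)+ib_4(r-m+1)+\bar\gamma g(L-1-p)=0.$$
Subtracting shows that $\gamma g(p)-\bar\gamma g(L-1-p)$ takes the same value at three distinct values of $p$. This function is a combination of $\omega^p$ and $\omega^{-p}$. Since $1,\omega^p,\omega^{-p}$ are independent on any three such values,
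$$\gamma g(p)=\bar\gamma g(L-1-p)\quad\text{for all }p.$$
Applying this identity twice gives $\gamma^2g=\bar\gamma^2g$. As $\gamma^2=2i$, we get $g=0$. Noncollinearity now gives $b_3=b_4=0$ and $b_1\pm ib_2=0$. Lemma 5 proves the first assertion.

*Two cells accommodate the complex span.* Here the list consists of $f$ and $if$ for $f\in\{1,p,r,c_p,s_p\}$. The corresponding pairs span the same space as the pairs $(f,0)$ and $(0,f^\sharp)$, and $\sharp$ preserves the complex span of these five functions. It thus suffices that the five functions be independent on the merged cell.

The first two cells of a strip contain two points with equal $p$ and different $r$, which eliminates the coefficient of $r$. They also contain points with $p=0,1,2,3$, where $1,p,\omega^p,\omega^{-p}$ form a nonsingular confluent Vandermonde matrix. Lemma 5 proves the second assertion. ∎

## Appendix E: Proof of Lemma 3

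Write $\beta_k=\rho_ke^{i\chi_k}$ with $\rho_k\in\mathbb R$, and let $|\theta_k|<1/2$. For $\rho_k\ne0$, the space (9) equals $W_k:=W_n(e^{i\chi_k},\nu_k,\phi_k)$. We keep this definition when $\rho_k=0$. The space $\operatorname{range}\mathcal H+\sum_kW_k$ then has an analytic spanning set on a connected parameter domain. By (F1), it suffices to prove the bound at one point, at which some of the $\rho_k$ may vanish.

Give the first $\kappa$ targets nonzero gains, zero delay and Doppler shift, distinct departure angles and distinct arrival angles. Set the other $\rho_k$ to zero. Then $\operatorname{range}\mathcal H=\mathcal J_{\{\phi_1,\dots,\phi_\kappa\}}$, of dimension $2\kappa L$. If $\kappa=n$, this is at least $2T+6K+12n$. If $\kappa=K$, it is at least $2T+12K$. In both cases we are done.

It remains to treat $2\le\kappa=N_t<\min(K,n)$. Put
$$m=n-\kappa,\qquad Q=\min\{K-\kappa-1,\ \lfloor m(L-3)/3\rfloor\}.$$
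We will reach dimension $2\kappa L+6Q$. This suffices. For the first value in the minimum it is at least $2T+6K+6\kappa-6$, and for the second it is at least $2n(L-3)-4\ge2T+6K+6n-4$.

*Case $m\ge2$.* Null $\phi_1,\dots,\phi_\kappa$, which takes the quotient by $\operatorname{range}\mathcal H$. By (3) and its derivative in $\phi$, a generic $W_k$ with $k>\kappa$ maps onto $W_m(e^{i\chi_k}q(u_k),\nu_k,\phi_k)$. Lemma 2 supplies $6Q$ further dimensions.

*Case $m=1$.* A single remaining antenna would lose the arrival angle, so we change $\mathcal H$. Take $u_\kappa=1$ and $u_{\kappa+1}=-1$, take $u_1,\dots,u_{\kappa-1}$ distinct and different from $\pm1$, and put $q(u)=\prod_{k<\kappa}(u-u_k)$. Activate target $\kappa+1$ with $\theta_{\kappa+1}=\theta_\kappa$, $\tau_{\kappa+1}=0$ and $\nu_{\kappa+1}=1/L$. Set $\alpha_\kappa=1/q(1)$ and $\alpha_{\kappa+1}=1/q(-1)$. The range of $\mathcal H$ still has dimension $2\kappa L$.

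Consider the linear map $\mathbb C^{L\times n}\to\mathbb C^L$ that sends $(x_pu^r)_{p,r}$ to $(x_pe_p(u))_p$, where
$$e_p(u)=q(u)\big[(u-1)+\omega^p(u+1)\big]=q(u)(u+1)(\omega^p+i\eta),\qquad\eta=\tan\pi\phi.$$
It is well defined because $\deg e_p\le n-1$. It annihilates $\operatorname{range}\mathcal H$, because $e_p(u_k)=0$ for $k<\kappa$ and $\alpha_\kappa e_p(1)+\alpha_{\kappa+1}\omega^pe_p(-1)=0$.

The generator with $f=ir$ in (9) is a real multiple of the derivative in $\phi$. Hence the image of a generic $W_k$ is spanned over $\mathbb R$ by $e^{i\chi_k}q(u_k)(u_k+1)z_k^p$ times the six functions
$$(\omega^p+i\eta_k)\cdot\{1,\ i,\ ip,\ \gamma c_p,\ \gamma s_p\}\qquad\text{and}\qquad i.$$
Apply Lemma 5 with cells made of three consecutive values of $p$. In the $6\times6$ block of a cell, divide the rows by $\omega^p+i\eta_k$ and $\omega^{p+1}-i\eta_k$, respectively. The first five columns no longer depend on $\eta_k$, and they are independent by the computation in Appendix D with $b_4=0$. The sixth column has entries
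$$\frac{i}{\omega^p+i\eta_k}\qquad\text{and}\qquad\frac{-i}{\omega^{p+1}-i\eta_k}.$$
As functions of $\eta_k$, these have six distinct poles, because $\omega^l\ne-1$ for $|l|\le3$ when $L\ge7$. They are therefore linearly independent. So the sixth column lies outside the span of the first five for all but finitely many real $\eta_k$. There are $\lfloor L/3\rfloor\ge Q$ cells, and Lemma 5 supplies $6Q$ further dimensions. ∎

## Appendix F: Proof of Lemma 4

Write $\mathbf s(\tau,\nu,\theta)=\mathbf M_\nu\mathbf S_\tau\mathbf X\mathbf a_{N_t}(\theta)$. Given $\mathbf X$, call $\Pi$ *regular* if the following hold.

- **(R1)** All $\phi_k$ and $\psi_j$ are distinct, and (10) holds.
- **(R2)** The matrices $\mathbf F_{n-1}(\mathbf t_k)$ are linearly independent over $\mathbb C$.
- **(R3)** No $\mathbf w_j$ is a complex multiple of any $\mathbf s(\tau,\nu,\theta)$.
- **(R4)** If $\mathbf s(\tau,\nu,\theta)=c\,\mathbf s(\tau_k,\nu_k,\theta_k)$ with $c\ne0$, then $(\tau,\nu,\theta)=(\tau_k,\nu_k,\theta_k)$.

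Condition (10) implies that $\Phi(\mathbf X,\cdot)$ is an immersion at $\Pi$, that $\mathbf F(\mathbf t_k)$ and its four derivatives are independent over $\mathbb C$, and that $\mathcal W\cap\mathcal T_k^{\mathbb C}=\mathcal T_k$.

*Step 1: regularity holds a.e.* Proposition 1 gives (R1). For $\mathbf X\neq\mathbf 0$, the entries of $\mathbf F_{n-1}(\mathbf t)$ are distinct monomials $z^pu^r$ times nonzero functions of $(\tau,\theta)$, so they are linearly independent. Since $K\le nL/3\le(n-1)L$, (F1) gives (R2). The waveforms excluded by (R3) form a set of dimension at most $5<2L$.

For (R4), fix $\mathbf t_k$ and vary $\mathbf X$. If $\theta\ne\theta_k$, the two steering vectors are independent, so the equation has codimension $2L$ in $\mathbf X$. It depends on only five real parameters, and the union of its solution sets is null.

If $\theta=\theta_k$, put $\mathbf x=\mathbf S_{\tau_k}\mathbf X\mathbf a_{N_t}(\theta_k)$, which is nonzero a.e. The equation becomes
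$$(\mathbf S_{\tau-\tau_k}-c\,\mathbf M_{\nu_k-\nu})\mathbf x=\mathbf 0,\qquad|c|=1.$$
We claim that this matrix has rank at least two unless $(\tau,\nu)=(\tau_k,\nu_k)$. If $\tau=\tau_k$, it is diagonal and no two consecutive diagonal entries vanish. If $\tau\ne\tau_k$, then $\mathbf S_{\tau-\tau_k}$ is either a nontrivial cyclic shift or, by summing a geometric series, an invertible row and column scaling of the Cauchy matrix $\big((\omega^{p'}-e^{-i2\pi(\tau-\tau_k)}\omega^p)^{-1}\big)_{p,p'}$. In both cases it has a nonsingular $2\times2$ submatrix that avoids the diagonal, which proves the claim. Each equation thus has codimension at least four and depends on three real parameters. This gives (R4).

*Step 2: two explanations have the same tangent space.* Fix $\mathbf X$ for which a.e. $\Pi$ is regular, and write $\Phi$ for $\Phi(\mathbf X,\cdot)$. By (F2) and (F3), for a.e. $\Pi$ the image of $\Phi$ is a $C^1$ $d$-manifold near $\Phi(\Pi)$, and every preimage $\Pi'$ of $\Phi(\Pi)$ lies in the interior of the regular set.

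Then $\Phi$ is a local diffeomorphism onto this manifold at both $\Pi$ and $\Pi'$. We obtain a diffeomorphism $\Sigma$ between regular neighborhoods, with $\Sigma(\Pi)=\Pi'$ and $\Phi\circ\Sigma=\Phi$. Corresponding points have the same space $\mathcal W$. Steps 3 and 4 below apply to every pair of corresponding points. Primes refer to $\Pi'$, and $\mathbf E_k=\alpha_k\mathbf F(\mathbf t_k)$.

*Step 3: rescaling the summands.* Multiply each $\alpha_k$ and each $\mathbf w_j$ by its own real factor near one. This leaves $\mathcal W$ unchanged. We examine how the corresponding point $\Pi'$ moves.

The proper subspace $\mathcal W$ contains $\mathcal J_{\{\psi\}}$ for fewer than $N_r$ directions $\psi$. By continuity, the $\psi_j'$ stay fixed.

Next, $\mathbb C\,\mathbf F(\mathbf t'_k)\subset\mathcal W$ throughout the motion. Differentiating along any curve of factors gives
$$i\alpha_k'\sum_l\dot t'_{k,l}\,\partial_l\mathbf F(\mathbf t_k')\in\mathcal W\cap(\mathcal T_k')^{\mathbb C}=\mathcal T_k'.$$
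By complex independence, $\dot{\mathbf t}'_k=\mathbf 0$. Hence $(\mathcal T_k')^{\mathbb C}$ is fixed, and so is its intersection $\mathcal T_k'$ with $\mathcal W$. This fixes the real line $\mathbb R\alpha_k'$.

The rescaled observation therefore stays in the fixed real subspace
$$\mathcal E=\operatorname{span}_{\mathbb R}\{\mathbf E_1',\dots,\mathbf E_K'\}+\mathcal J_{\Psi'}.$$
Since the factors vary independently, every $\mathbf E_k$ and every $\mathbf w_j\mathbf a_{N_r}(\psi_j)^{\mathsf T}$ lies in $\mathcal E$.

*Step 4: the jammer directions agree.* Suppose $\psi_j\notin\Psi'$, and write
$$\mathbf w_j\mathbf a_{N_r}(\psi_j)^{\mathsf T}\equiv\sum_kb_k\mathbf E_k'\pmod{\mathcal J_{\Psi'}}.$$
Null $\Psi'\cup\{\psi_j\}$. By (R1) and (R2) at $\Pi'$, we get $b_k=0$ unless $\phi_k'=\psi_j$, which happens for at most one $k$. Nulling only $\Psi'$ then shows that $\mathbf w_j$ is a multiple, possibly zero, of some $\mathbf s(\tau,\nu,\theta)$. This contradicts (R3). Hence $\Psi=\Psi'$.

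*Step 5: the targets agree.* Write $\mathbf E_1\equiv\sum_kb_k\mathbf E_k'\pmod{\mathcal J_\Psi}$. The real coefficients $b_k$ are $C^1$ functions of $\Pi'$, since the $\mathbf E_k'$ are independent modulo $\mathcal J_\Psi$. Vary only the $k$th target of $\Pi'$, letting $\Pi$ follow through $\Sigma^{-1}$. Differentiation gives
$$b_k\mathcal T_k'\subset\mathcal T_1+\mathcal E.$$
Modulo $\mathcal E$, the space $\mathcal T_1$ has dimension at most five, because $\mathbf E_1\in\mathcal T_1\cap\mathcal E$. By (R1), any two of the spaces $\mathcal T_k'$ span ten dimensions modulo $\mathcal E$. So at most one $b_k$ is nonzero, and $\mathbf E_1\equiv b_k\mathbf E_k'$ for some $k$.

After nulling $\Psi$, this is an equality of nonzero rank-one matrices with $n\ge2$ columns. It gives $\phi_1=\phi_k'$, and then $\mathbf t_1=\mathbf t_k'$ by (R4). The same argument applies to every target. The $\mathbf t_k$ are distinct, so the two sets of locations coincide. Finally, the independence in (R1) forces the gains and the jamming waveforms to coincide. ∎
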